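\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Simpler Proof of the Mistake Bound\\ for the Interactive Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The interactive perceptron receives its training examples from a teacher, easiest
first. Vembu and Zilles bounded its number of mistakes in terms of how evenly they
are spread over $K$ regions of increasing margin. In this paper, we prove their
theorem with one telescoping sum and one application of the Cauchy--Schwarz
inequality. The Laguerre--Samuelson inequality is not needed, and there is no
quadratic inequality to solve. The proof also gives more: the bound is linear in
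the standard deviation of the mistake counts, and the coefficient drops from order
$K^{3/2}$ to the optimal order $K$.
\end{abstract}

\section{Introduction}
We study the perceptron on binary classification problems whose examples are
grouped into $K$ regions according to their margins. A mistake far from the
decision boundary teaches the algorithm more than a mistake close to it. Novikoff's
classical bound \cite{Novikoff62} ignores this difference, since it depends only on
the smallest margin. The main theorem of Vembu and Zilles \cite{VembuZ16}, proved in
their study of interactive learning from multiple noisy labels, takes it into
account through the standard deviation of the numbers of mistakes in the $K$ regions.

Their proof is the only one we are aware of. It follows two quantities through the
run: the norm of the weight vector, and its dot-product with a separating vector.
The Cauchy--Schwarz inequality links the two, the Laguerre--Samuelson inequality
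\cite{Samuelson68} bounds each of the $K$ mistake counts from below, and the
resulting quadratic inequality is then solved.

In this work, we follow a single quantity, the squared distance from the weight
vector to a multiple of the separating vector. We choose the multiple so that the
guaranteed progress per mistake is one unit \emph{on average over the regions}. The
total guaranteed progress is then exactly the number of mistakes plus a covariance
term, and a covariance is bounded by a product of standard deviations. This is the
whole argument.

The distance itself is a classical tool. It appears in Ridgway's proof of perceptron
convergence \cite{Ridgway62}, as presented by Block and Levin \cite{BlockL70} and
recently extended by Bauschke and Tung \cite{BauschkeT26}, and in the textbook of Duda
\emph{et al.} \cite[Section 5.5.2]{DudaHS01}. There the multiple is determined by the
smallest margin, so that every mistake reduces the distance. Tuning such a scale in
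the analysis is standard in online learning \cite{Orabona19}, and hinge-loss bounds
that depend on the margins of the misclassified examples are surveyed by Mohri and
Rostamizadeh \cite{MohriR13}. What we add is the particular scale and the covariance
step that it makes possible.

\subsection{Problem Definition and Notation}
Fix $R,\hat{\gamma}>0$, an integer $K\geq 1$ and a vector $u\in\R^n$. The input is a
sequence of examples $(x_t,\hat{y}_t)\in\R^n\times\{\pm1\}$, $t\in\{1,\ldots,T\}$, with
$\|x_t\|\leq R$. Example $t$ belongs to a region $k_t\in\{1,\ldots,K\}$, and the
\emph{margin condition} is
\begin{equation}
\label{eq:margin}
\hat{y}_t\ip{u}{x_t}\geq k_t\hat{\gamma}\ ,\quad\text{for all } t\in\{1,\ldots,T\}\ .
\end{equation}
The perceptron starts from $w_1=0$ and predicts the sign of the score $\ip{w_t}{x_t}$.
It sets $w_{t+1}=w_t+\hat{y}_tx_t$ after a mistake and $w_{t+1}=w_t$ otherwise. A score
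of zero may be counted as a mistake or read as a fixed label. With either convention,
$\hat{y}_t\ip{w_t}{x_t}\leq0$ at every mistake.

We write $\varepsilon_k$ for the number of mistakes in region $k$, and put
\begin{align*}
\varepsilon=\sum_{k=1}^K\varepsilon_k\ ,\qquad
\varepsilon_s=\sqrt{\frac1K\sum_{k=1}^K\Big(\varepsilon_k-\frac{\varepsilon}{K}\Big)^2}\ ,\qquad
\rho=\frac{R\|u\|}{\hat{\gamma}(K+1)}\ .
\end{align*}

\section{Mistake Bound Analysis}
In this section, we first recall the theorem to be proved, and then prove it in a
stronger form.

\begin{theorem}[Vembu and Zilles \cite{VembuZ16}]
\label{thm:vz}
Suppose that the examples come with margin estimates
$\hat{\gamma}_1\geq\dots\geq\hat{\gamma}_T=\hat{\gamma}$, and that the input space is split
into $K=\lceil R/\hat{\gamma}\rceil-1$ equal regions for which \eqref{eq:margin} holds. Then
\begin{equation}
\label{eq:vz}
\sqrt{\varepsilon}\leq
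\frac{R\|u\|+\sqrt{R^2\|u\|^2+\varepsilon_sK(K+1)^2\sqrt{K-1}\,\hat{\gamma}^2}}{\hat{\gamma}(K+1)}\ .
\end{equation}
\end{theorem}

Our version allows any order of the examples, and regions of any number and shape.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:margin} holds. Then
\begin{equation}
\label{eq:main}
\varepsilon\leq4\rho^2+K\sigma\varepsilon_s\ ,\quad\text{where }
\sigma=\sqrt{\frac{4(K-1)}{3(K+1)}}\ .
\end{equation}
In particular, \eqref{eq:vz} holds.
\end{theorem}

\begin{proof}
Let
\begin{align*}
v=\frac{2R^2}{\hat{\gamma}(K+1)}\,u\qquad\text{and}\qquad c_k=\frac{4k}{K+1}-1\ .
\end{align*}
If round $t$ is a mistake in region $k$, then $\hat{y}_t\ip{w_t}{x_t}\leq0$,
$\|x_t\|\leq R$ and \eqref{eq:margin} give
\begin{align*}
\|w_t-v\|^2-\|w_{t+1}-v\|^2
=2\hat{y}_t\ip{v}{x_t}-2\hat{y}_t\ip{w_t}{x_t}-\|x_t\|^2\geq c_kR^2\ .
\end{align*}
The squared distance starts at $\|v\|^2=4\rho^2R^2$, changes only at mistakes, and is
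never negative. Summing over the mistakes therefore yields
$\sum_kc_k\varepsilon_k\leq4\rho^2$.

The numbers $1,\ldots,K$ have mean $(K+1)/2$ and variance $(K^2-1)/12$, so
$c_1,\ldots,c_K$ have mean $1$ and standard deviation $\sigma$. By the Cauchy--Schwarz
inequality,
\begin{align*}
4\rho^2\geq\sum_kc_k\varepsilon_k
=\varepsilon+\sum_k(c_k-1)\Big(\varepsilon_k-\frac{\varepsilon}{K}\Big)
\geq\varepsilon-K\sigma\varepsilon_s\ ,
\end{align*}
which is \eqref{eq:main}.

Finally, the right-hand side of \eqref{eq:vz} equals $\rho+\sqrt{\rho^2+D}$ with
$D=K\sqrt{K-1}\,\varepsilon_s$. Its square is at least $4\rho^2+D$, and this is at least
$\varepsilon$ by \eqref{eq:main}, because $\sigma\leq\sqrt{K-1}$.
\end{proof}

Note that $c_k<0$ for $k<(K+1)/4$, so a mistake near the decision boundary may move the
weight vector away from $v$. This does no harm, as the proof never uses the signs of the
$c_k$.

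For $\varepsilon_s=0$, both theorems give $\varepsilon\leq4\rho^2$. In general, the square
of the bound \eqref{eq:vz} exceeds $4\rho^2$ by at least $K\sqrt{K-1}\,\varepsilon_s$,
whereas \eqref{eq:main} exceeds it by at most $(2/\sqrt{3})K\varepsilon_s$. An example in
the Appendix shows that a coefficient of order $K$ cannot be avoided.

Vembu and Zilles also consider noise in the margin and label estimates, and state a bound
for the case $\varepsilon_s=0$. Like them, we handle noise with the embedding of Freund and
Schapire \cite{FreundS99}. Since \eqref{eq:main} is additive, general $\varepsilon_s$ now
takes no extra work.

\begin{theorem}
\label{thm:noise}
In place of \eqref{eq:margin}, suppose that
$\hat{y}_t\ip{u}{x_t}\geq\theta k_t\hat{\gamma}-\delta_t$ for all $t$, where $\theta>0$ and
$\delta_t\geq0$. With $\Delta=\sqrt{\sum_t\delta_t^2}$, we have
\begin{align*}
\varepsilon\leq\frac{4(\Delta+R\|u\|)^2}{\theta^2\hat{\gamma}^2(K+1)^2}+K\sigma\varepsilon_s\ .
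\end{align*}
\end{theorem}

\begin{proof}
Let $e_1,\ldots,e_T$ be the standard basis of $\R^T$. For $C>0$, put $x'_t=(x_t,Ce_t)$ and
$u'=(u,\sum_t\hat{y}_t\delta_te_t/C)$. Only $x'_t$ is nonzero in coordinate $n+t$, so by
induction on $t$ the perceptron has the same scores and mistakes on the new examples as on
the old ones. Moreover, $\|x'_t\|^2\leq R^2+C^2$ and
$\hat{y}_t\ip{u'}{x'_t}\geq k_t\theta\hat{\gamma}$. Theorem~\ref{thm:main}, applied with the
same regions, gives
\begin{align*}
\varepsilon\leq\frac{4(R^2+C^2)(\|u\|^2+\Delta^2/C^2)}{\theta^2\hat{\gamma}^2(K+1)^2}
+K\sigma\varepsilon_s\ .
\end{align*}
The claim follows because the infimum of $C^2\|u\|^2+R^2\Delta^2/C^2$ over $C>0$ is
$2R\|u\|\Delta$.
\end{proof}

The noisy bound in \cite{VembuZ16} assumes \eqref{eq:margin} and $\varepsilon_s=0$. It is
recovered by taking $\theta$ to be the margin noise factor $\epsilon_{\gamma_u}\in(0,1]$ of
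that paper and $\delta_t\geq0$ to be its deviations.

\section{Concluding Remarks}
The mistake bound of the interactive perceptron comes down to a covariance between the
progress that a mistake guarantees in each region and the number of mistakes made there.
Bounding this covariance directly both shortens the proof and sharpens the result. Our
analysis makes no use of the order in which the examples arrive, so the teacher affects the
bound only through the counts $\varepsilon_k$. We have not addressed when an easy-first
order makes these counts more favorable.

\section*{Appendix: The Coefficient of the Standard Deviation}
The following example meets all the hypotheses of Theorem~\ref{thm:vz}. For an integer
$J\geq1$, let $K=2J$, $\hat{\gamma}=1$, $R=K+1$ and $u=(1,2,\ldots,J)/R\in\R^J$. Let region
$k$ be given by $k\leq|\ip{u}{x}|<k+1$, and let $\hat{y}$ be a label for which a score of
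zero is a mistake. For $k=J,J-1,\ldots,1$, present the example $\hat{y}Re_k$ with label
$\hat{y}$, where $e_k$ is the $k$th standard basis vector of $\R^J$. Its margin is exactly
$k$, which we also take as its margin estimate.

The examples are orthogonal, so every score is zero and every round is a mistake. Hence
$\varepsilon_k=1$ for $k\leq J$ and $\varepsilon_k=0$ for $k>J$, and
\begin{align*}
\varepsilon=J\ ,\qquad\varepsilon_s=\frac12\ ,\qquad
4\rho^2=\frac{4}{(2J+1)^2}\sum_{k=1}^Jk^2=\frac{2J(J+1)}{3(2J+1)}\leq\frac{4J}{9}\ .
\end{align*}
Any bound of the form $\varepsilon\leq4\rho^2+A_K\varepsilon_s$ must therefore have
$A_K\geq5K/9$ for every even $K$. On this example, the bound \eqref{eq:main} is less than
$1.6\,\varepsilon$, while the square of the bound \eqref{eq:vz} is at least
$\sqrt{K-1}\,\varepsilon$.

\end{document}
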